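\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rad}{\mathfrak{R}_m}
\newcommand{\one}{\mathds{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Which Output Codes Escape the Curse of Dimensionality?\\
A Trichotomy for Multi-category Margin Classification\\ with Additive Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classification problem with $C\ge3$ categories is often solved by decomposition: categories are merged or discarded to form smaller problems, a learner is trained separately on each, and the resulting scores are added. We classify all such schemes by how well they can compete with the best linear margin classifier on the unit ball of a Hilbert space, when the separate learners are arbitrary. For fixed $C$ and a small margin $\gamma$, exactly three behaviors occur. If every two categories appear unmerged in a common subproblem, the excess over the best margin risk decays as a power of the sample size $m$, with an exponent bounded below in terms of $C$ alone. Otherwise, according to a rank condition, the minimax excess either is $m^{-\Theta(\gamma^2)}$, which a Parzen window already achieves, or does not tend to zero. The lower bounds hold even when the Bayes classifier is linear with margin $\gamma$. Thus, under additive decoding, a ternary output code keeps a positive exponent as $\gamma\to0$ if and only if it contains all the one-versus-one columns. All the other columns together cannot replace a single missing one.
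\end{abstract}

\section{Introduction}

The theory of multi-category margin classification asks how a guaranteed risk depends on the number $C$ of categories, the sample size $m$ and the margin $\gamma$. Building on \cite{Gue17}, Musayeva, Lauer and Guermeur \cite{MLG18} obtained for kernel machines a control term of order $\sqrt{C/m}$, up to logarithms and a factor depending on $\gamma$. Their proof decomposes a multi-class capacity measure into bi-class ones, and they ask how the bound is affected by the level at which this decomposition is performed. At every level they consider, only the analysis is decomposed. To benefit from the bound, one minimizes an empirical margin risk over all categories jointly.

In practice, it is often the training that is decomposed. One-versus-all, one-versus-one \cite{HT98}, trees of categories and error-correcting output codes \cite{DB95,ASS00} train separate learners on coarsened labels and then combine their outputs. Whether anything is lost in this way is an old dispute. Guermeur \cite{Gue17} motivates the multi-category theory by what such methods neglect, whereas Rifkin and Klautau \cite{RK04} argue from experiments that the scheme hardly matters once the binary learners are strong.

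Three kinds of theoretical results bear on this dispute. The first bounds the multi-class error or regret by those of the binary problems \cite{ASS00,BLR09}, which need not be small at a given sample size. The second compares the sets of classifiers that different schemes produce from a fixed binary class, such as half-spaces \cite{DSS12}. The third characterizes consistency for given surrogate losses or decoders \cite{RSAW14,Kum26}. Pairwise problems have also been used recently to learn linear classifiers under log-concave distributions \cite{DKM26}. These works do not determine which schemes can compete with joint training, for all distributions, when the learners are the best possible.

We answer this question for separately trained learners whose scores are added. This covers Hamming decoding, loss-based decoding and voting. The benchmark is the class of linear classifiers on the unit ball of a Hilbert space, with $C$ fixed and $\gamma\le1/(32C)$. If every pair of categories is seen unmerged by some learner, the excess over the best margin risk is $O(m^{-1/(C^2-C+2)})$, whatever $\gamma$. If a single pair is not, the exponent is at most $(32C\gamma)^2$, even when the Bayes classifier belongs to the class with margin $\gamma$. Since $\gamma^{-2}$ plays the role of a dimension, this is the curse of dimensionality. A rank condition then decides whether the exponent is of order $\gamma^2$ or learning is impossible.

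For the upper bound, each pairwise learner protects itself against everything that the learners before it in a fixed order might have produced. The elementary step adapts the weighting of sleeping experts \cite{FSSW97}, and its guarantee is of the kind sought in multi-group learning \cite{RY21,TH22}. The analysis is akin to that of the filter tree \cite{BLR09}, whose learners are trained on the actual outputs of their predecessors. Ours never see those outputs.

For the lower bound, the difficulty is that many learners with overlapping information, and with outputs of unrestricted size, take part in the comparison of two categories. We reduce their joint output to a sum of functions each of which ignores one argument, as in number-on-the-forehead protocols \cite{CFL83}. We then prove a cancellation theorem for such sums. It asserts that a module over a group ring has a positive element, a type of question studied in \cite{EMT03}. Our proof does not use the criterion given there.

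Section~\ref{sec:framework} defines decomposition methods, and Section~\ref{sec:regimes} states the classification. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} concludes. The cancellation theorem is proved in Appendix~\ref{app:cancel}, and auxiliary results in Appendix~\ref{app:technical}.

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $\one_A$ for an indicator. For a vector $z$ and a set $S$ of indices, $z_S$ is the corresponding subvector; $z_{<j}$ and $z_{\le j}$ are read likewise. For $S\subseteq[d]$, $\Q^S$ is the set of vectors of $\Q^d$ that vanish outside $S$.

\section{Theoretical Framework}\label{sec:framework}

Let $(X,Y)$ have an unknown law $P$ on $\mathcal X\times[C]$, with $C\ge3$, and let $(X_i,Y_i)_{i\le m}$ be independent copies of it. The risk of a classifier $h$ is $L(h)=P(h(X)\ne Y)$, the Bayes risk is $L^*$, and $\eta_k(x)=P(Y=k\mid X=x)$. All suprema and selections are assumed measurable. We use the margin risk of \cite{MLG18}, which is based on the truncated hinge loss.

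\begin{definition}[Margin risk]
Let $\G=\prod_{k=1}^C\G_k$ be a class of bounded functions from $\mathcal X$ to $\R^C$ and let $\gamma\in(0,1]$. For $g\in\G$, set
\[
f_g(x,k)=\frac12\Big(g_k(x)-\max_{l\ne k}g_l(x)\Big),\qquad
\pi^g_k(x)=\max\big(0,\min(1,f_g(x,k)/\gamma)\big).
\]
The margin risk of $g$ is $L_\gamma(g)=1-\E\,\pi^g_Y(X)$. The law $P$ is \emph{well specified} if $L_\gamma(g)=L^*$ for some $g\in\G$.
\end{definition}

At each $x$, at most one $\pi^g_k(x)$ is nonzero. Hence $L_\gamma(g)=L^*$ exactly when $\pi^g_k=\one_{\{h^*=k\}}$ almost surely for all $k$ and some Bayes classifier $h^*$, that is, when $g$ realizes a Bayes classifier with margin $\gamma$. The \emph{linear class} is that of kernel machines: $\mathcal X$ is the unit ball of an infinite-dimensional separable Hilbert space, and $\G_k=\{\langle w,\cdot\rangle:\|w\|\le1\}$.

\begin{definition}[Decomposition scheme]
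A \emph{subproblem} is a family of disjoint nonempty subsets of $[C]$, called its \emph{groups}. Its \emph{view} of an example $(x,y)$ is $(x,B)$ if $y$ lies in the group $B$, and a blank symbol if $y$ lies in no group. A \emph{scheme} $\D$ is a finite list of subproblems.
\end{definition}

A coding matrix with entries in $\{-1,0,1\}$ \cite{ASS00} is a scheme. Each column is a subproblem whose two groups are the categories marked $1$ and those marked $-1$.

\begin{definition}[Decomposition method]
A \emph{method} based on $\D$ has one learner for each subproblem. This learner maps its views of the $m$ examples, together with a random seed common to all learners, to a function from $\mathcal X$ to $\R^C$. If $F$ is the sum of these functions, the decision $\hat h(x)$ is the smallest $k$ that maximizes $F_k(x)$.
\end{definition}

The learners may differ from one another, may know $\G$, $\gamma$, $m$ and $\D$, and are restricted neither in their outputs nor in their computations. Some restriction on the decoder is needed, since one real number can encode a learner's whole input.

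\begin{definition}[Minimax excess risks]
With the infimum taken over all methods based on $\D$, and the expectation over the sample and the seed,
\[
\mathcal E_m(\D)=\inf_{\hat h}\sup_P\Big(\E L(\hat h)-\inf_{g\in\G}L_\gamma(g)\Big).
\]
Restricting the supremum to well-specified laws defines $\mathcal E^*_m(\D)\le\mathcal E_m(\D)$.
\end{definition}

The classification depends on two properties of the scheme.

\begin{definition}[Complete and spanning schemes]
A scheme is \emph{complete} if, for all $k\ne l$, some subproblem has both $\{k\}$ and $\{l\}$ among its groups. It is \emph{spanning} if every vector $\one_{\{k\}}-\one_{\{l\}}\in\R^C$ is a linear combination of indicators of its groups.
\end{definition}

Complete schemes are spanning. A coding matrix is complete exactly when it contains, up to sign, all $\binom C2$ one-versus-one columns.

Our capacity measure is the worst-case Rademacher complexity
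\[
\Rad(\mathcal F)=\sup_{x_1,\dots,x_m}\E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\varepsilon_if(x_i),
\]
where the $\varepsilon_i$ are independent uniform signs. It is unchanged by taking convex hulls. We use the following consequence of Maurer's contraction inequality \cite{Mau16}. If $\mathcal F$ is a class of vector-valued functions with coordinate classes $\mathcal F_1,\dots,\mathcal F_k$, and the real functions $\varphi_i$ are $\Lambda$-Lipschitz for the Euclidean norm on a set containing all their values, then
\begin{equation}\label{eq:contraction}
\E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\varepsilon_i\varphi_i(f(x_i))\le\sqrt2\,\Lambda\sum_{j=1}^k\Rad(\mathcal F_j).
\end{equation}

\section{The Three Learning Regimes}\label{sec:regimes}

\begin{theorem}\label{thm:main}
Let $\G$ be the linear class, $C\ge3$ and $0<\gamma\le1/(32C)$. Let $\D$ be any scheme.

(a) If $\D$ is complete, then for all $m$,
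\[
\mathcal E_m(\D)\le5C^3\left(\frac{4C^2}{\gamma^2m}\right)^{\frac1{C^2-C+2}},
\qquad
\mathcal E^*_m(\D)\le20C^2\left(\frac{4C^2}{\gamma^2m}\right)^{\frac18}.
\]

(b) If $\D$ is spanning but not complete, there is $c(C,\gamma)>0$ such that, for all large $m$,
\[
c(C,\gamma)\,m^{-(32C\gamma)^2}\le\mathcal E^*_m(\D)\le\mathcal E_m(\D)\le3C\,m^{-\gamma^2/20}.
\]

(c) If $\D$ is not spanning, there is $c(\D)>0$ such that $\mathcal E^*_m(\D)\ge c(\D)$ for all $m$.
\end{theorem}

Table~\ref{tab:regimes} illustrates the three cases. For comparison, joint minimization of the empirical margin risk has exponent $1/2$, up to logarithms, by Theorem~3 of \cite{MLG18}.

\begin{table}[ht]
\centering
\caption{Best exponent of $1/m$ for the linear class, with $C$ fixed and $\gamma\to0$.\label{tab:regimes}}
\begin{tabular}{|l|p{6.6cm}|l|}
\hline
Scheme & Examples & Exponent\\
\hline
Complete & One-versus-one & $\Theta(1)$\\
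Spanning, not complete & One-versus-all; binary trees; the code made of all ternary columns except those of one one-versus-one problem & $\Theta(\gamma^2)$\\
Not spanning & Codes with fewer than $(C-1)/2$ columns & $0$\\
\hline
\end{tabular}
\end{table}

The same criterion applies in finite dimension, with no margin.

\begin{corollary}\label{cor:dimension}
Let $\mathcal X$ be the unit ball of $\R^D$, $D\ge5$, and measure the excess over the smallest risk of a linear classifier. For a complete scheme, the minimax excess is $O(m^{-1/(C^2-C+2)})$. For any other scheme it is $\Omega(m^{-(2C-1)/\lfloor(D-3)/2\rfloor})$, even over laws with a linear Bayes classifier. The implied constants depend on $C$ and $D$.
\end{corollary}

Both statements are derived at the end of Section~\ref{sec:lower}.

\section{Guaranteed Risk for Complete Schemes}\label{sec:upper}

The upper bound holds for any class of scores.

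\begin{theorem}\label{thm:upper}
Let $n=\binom C2$ and $r=m^{-1/2}+\gamma^{-1}\sum_{k=1}^C\Rad(\G_k)$. Let $\D$ be complete.

(a) Some method based on $\D$ satisfies, for every $P$,
\[
\E L(\hat h)\le\inf_{g\in\G}L_\gamma(g)+5C^3r^{1/(n+1)}.
\]

(b) Some method based on $\D$ satisfies $\E L(\hat h)\le L^*+20C^2r^{1/4}$ for every well-specified $P$.
\end{theorem}

We first describe the task of one pairwise learner. Suppose that a classifier unknown to it predicts $k$ with probability $a(x)$ and $l$ with probability $b(x)$. The learner reallocates this mass, giving a fraction $u(x)$ of it to $k$. The accuracy lost is $\E[(a-(a+b)u)(X)\,T(Y)]$ with $T=\one_{\{k\}}-\one_{\{l\}}$. A single function $u$ of moderate complexity makes this loss small for a whole class of pairs $(a,b)$.

\begin{lemma}\label{lem:duel}
Let $\mathcal W$ be a class of pairs $(a,b)$ of nonnegative functions with $a+b\le1$, whose two coordinate classes have complexity at most $\rho$. Let $T:[C]\to[-1,1]$ vanish outside $\{k,l\}$, and let $\theta\in(0,1]$. There is a class $\mathcal U$ of $[0,1]$-valued functions, depending only on $\mathcal W$ and $\theta$, with $\Rad(\mathcal U)\le3\rho/\theta$, and a rule that selects $\hat u\in\mathcal U$ from the examples of categories $k$ and $l$, such that
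\[
\E\sup_{(a,b)\in\mathcal W}\E_{X,Y}\big[(a-(a+b)\hat u)(X)\,T(Y)\big]\le2\theta+20\rho/\theta.
\]
\end{lemma}

\begin{proof}
We may replace $\mathcal W$ by its convex hull. Let $\mathcal U$ be the convex hull of the functions $a/(a+b+\theta)$ with $(a,b)\in\mathcal W$. This expression is $\theta^{-1}$-Lipschitz in $(a,b)$, so \eqref{eq:contraction} bounds $\Rad(\mathcal U)$ as stated.

The empirical loss $\frac1m\sum_i(a-(a+b)u)(X_i)T(Y_i)$ involves only the categories $k$ and $l$. It is affine in $u$ and linear in $(a,b)$. For $u=a/(a+b+\theta)$ we have $a-(a+b)u=\theta u$, so the loss is at most $\theta$. Apply the minimax theorem to the closures of the restrictions of $\mathcal U$ and $\mathcal W$ to the sample. It yields $\hat u\in\mathcal U$ whose empirical loss is at most $2\theta$ for all $(a,b)\in\mathcal W$.

The map $(a,b,u)\mapsto a-(a+b)u$ is $\sqrt2$-Lipschitz on its domain. By symmetrization and \eqref{eq:contraction}, the expected supremum over $\mathcal W\times\mathcal U$ of the true loss minus the empirical loss is at most $4(2\rho+3\rho/\theta)\le20\rho/\theta$.
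\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Put $\theta=5Cr^{1/(n+1)}$. We may assume $\theta\le1$, since the claim is trivial otherwise.

\emph{The decoder.} List the pairs $(k,l)$ with $k<l$ in lexicographic order, and call them duels $1,\dots,n$. The duels \emph{of $k$} are those against categories $l>k$. The learner in charge of duel $j=(k,l)$ produces a function $u_j:\mathcal X\to[0,1]$. At $x$, it declares $k$ the winner with probability $u_j(x)$, independently of the other duels. The scores are
\[
F_k(x)=-k-C\cdot\#\{l>k: k\text{ loses to }l\}.
\]
They are sums of the learners' contributions. The decision is the smallest $k$ that wins all its duels, a condition that $k=C$ meets vacuously.

\emph{A path from $g$ to the decision.} Fix $g\in\G$. For the analysis only, place a token on category $k$ with probability $\pi^g_k(x)$, and place no token with the remaining probability. At a test point, the token is then on $Y$ with probability $1-L_\gamma(g)$. Play the duels in order. Call $(k,l)$ \emph{active} if every $k'<k$ has lost one of its own duels and $k$ has won its duels against $k+1,\dots,l-1$. In an active duel, a token lying on the loser moves to the winner.

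If there is a token, it ends on $\hat h(x)$. Indeed, suppose that each $k'<k$ has lost one of its duels and that the token lies in $\{k,\dots,C\}$ when the duels of $k$ begin. If $k$ wins them all, the token ends on $k$ and no later duel is active. Otherwise, it lies in $\{k+1,\dots,C\}$ after the first defeat of $k$, and the remaining duels of $k$ are inactive. The claim follows by induction on $k$.

Let $a_j(x)$ and $b_j(x)$ be the probabilities that duel $j=(k,l)$ is active and finds the token on $k$ and on $l$, respectively. With $T_j=\one_{\{k\}}-\one_{\{l\}}$, adding up the losses of accuracy gives
\begin{equation}\label{eq:path}
P(\hat h(X)\ne Y)\le L_\gamma(g)+\sum_{j=1}^n\E_{X,Y}\big[(a_j-(a_j+b_j)u_j)(X)\,T_j(Y)\big],
\end{equation}
where the left-hand side is averaged over the outcomes of the duels.

\emph{The learners.} The value $a_j(x)$ is a fixed function of $g(x)/\gamma$ and $u_1(x),\dots,u_{j-1}(x)$. It has the form $\sum_i\pi^g_iQ_i$, where each $Q_i$ is the probability of an event determined by the earlier duels. So it is $1$-Lipschitz in each earlier $u$. Each $\pi_i^g$ is $1$-Lipschitz in $g/\gamma$ for the supremum norm and at most one is nonzero, so $a_j$ is $2$-Lipschitz in $g/\gamma$. Altogether, its Euclidean Lipschitz constant is at most $\sqrt{n+3}\le C$. The same holds for $b_j$.

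Define classes recursively, without reference to the data. Let $\mathcal W_j$ consist of all pairs $(a_j,b_j)$ obtained from $g\in\G$ and $u_i\in\mathcal U_i$, $i<j$. Let $\mathcal U_j$ be the class that Lemma~\ref{lem:duel} associates with $\mathcal W_j$. Learner $j$ selects $u_j\in\mathcal U_j$ by the rule of that lemma, which needs only its own two categories.

Put $r_j=r+\sum_{i\le j}\Rad(\mathcal U_i)$. By \eqref{eq:contraction}, the lemma applies to $\mathcal W_j$ with $\rho=\sqrt2Cr_{j-1}$. Hence
\[
r_j\le(1+3\sqrt2C/\theta)\,r_{j-1}\le(5C/\theta)\,r_{j-1}.
\]
Whatever the earlier learners selected, $(a_j,b_j)$ belongs to $\mathcal W_j$. The expectation of the $j$th term of \eqref{eq:path} is therefore at most
\[
2\theta+20\sqrt2Cr_{j-1}/\theta\le2\theta+6(5C/\theta)^nr=(10C+6)\,r^{1/(n+1)}.
\]
Finally, $n(10C+6)\le5C^3$.

(b) Put $\epsilon=42\sqrt r$ and $\tau=\sqrt\epsilon$. We may assume $\epsilon\le1$. For each ordered pair $(k,l)$, apply Lemma~\ref{lem:duel} with $\theta=\sqrt r$ and
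\[
T=(1-\tau)\one_{\{k\}}-\one_{\{l\}},\qquad
\mathcal W=\{(\omega\pi^g_k,(1-\omega)\pi^g_l):g\in\G,\ \omega\in[0,1]\}.
\]
By \eqref{eq:contraction} we can take $\rho=2r$, so the bound of the lemma is $\epsilon$. Let $u_{kl}$ be the selected function, and let $k$ \emph{veto} $l$ at $x$ with probability $u_{kl}(x)$. The score of $l$ is $-l$ minus $C$ times the number of vetoes against it.

Let $\pi^g_k=\one_{\{h^*=k\}}$ for a Bayes classifier $h^*$. We have $\eta_k-\eta_l\le\E[T\mid X]+\tau$ everywhere, and $-\E[T\mid X]\ge\tau\eta_l$ on $\{h^*=l\}$. Taking $\omega=1$ and $\omega=0$ thus gives
\[
\E\big[\one_{\{h^*=k\}}(1-u_{kl})(\eta_k-\eta_l)\big]\le\epsilon+\tau,
\qquad
\E\big[\one_{\{h^*=l\}}u_{kl}\,\eta_l\big]\le\epsilon/\tau.
\]
If $h^*(x)$ is vetoed, the conditional excess risk is at most $\eta_{h^*(x)}(x)$. Otherwise, the decision is $h^*(x)$ or a category that $h^*(x)$ has not vetoed. Summing the two bounds over ordered pairs, the excess risk is at most $C^2(\epsilon+\tau+\epsilon/\tau)\le3C^2\sqrt\epsilon\le20C^2r^{1/4}$.
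\end{proof}

\section{Lower Bound for Incomplete Schemes}\label{sec:lower}

We work on a finite set of descriptions, made of a grid $\mathcal Q=[B]^J$ and two further points $o_1,o_2$. Put $N=2C-1$. A \emph{subcube rule} predicts $2$ at $o_2$ and on a subset of $\mathcal Q$ that is either empty or of the form $\{z:z_S=x_S\}$ with $|S|\le N-1$. It predicts $1$ everywhere else.

\begin{theorem}\label{thm:lower}
For all $C\ge3$ and $J\ge1$ there is $c(C,J)>0$ with the following property. Let $m\ge1$ and $B=\lceil(2m)^{1/J}\rceil$. For every method based on a scheme that is not complete, there is a law whose Bayes classifier is a subcube rule and for which
\[
\E L(\hat h)-L^*\ge c(C,J)\,m^{-(2C-1)/J}.
\]
\end{theorem}

The proof runs the method on finitely many coupled samples and shows that one of its decisions must be wrong. The finite family comes from the following result, proved in Appendix~\ref{app:cancel}.

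\begin{theorem}[Cancellation]\label{thm:cancel}
Let $N,d\ge1$ and $\mathbf u\in\Q^d$. Call a pair $(\lambda,\varsigma)$, with $\lambda=(\lambda_1,\dots,\lambda_N)\in(\Q^d)^N$ and $\varsigma\in\{-1,1\}$, \emph{admissible} if
\[
\lambda_1+\dots+\lambda_N=v+\varsigma\delta\mathbf u
\]
for some rational $\delta>0$ and some $v$ with at most $N-1$ nonzero coordinates, each at least $2\delta$. There are a finite nonempty set $\mathcal A$ of admissible pairs and weights $c_{\lambda,\varsigma}>0$ such that
\[
\sum_{(\lambda,\varsigma)\in\mathcal A}c_{\lambda,\varsigma}\,\varsigma\,\varphi(\lambda)=0
\]
for every real function $\varphi$ that ignores one of its $N$ arguments.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After renaming the categories, no subproblem has both $\{1\}$ and $\{2\}$ among its groups; subcube rules refer to this numbering. Suppose that the excess risk is at most $\epsilon$ whenever the Bayes classifier is a subcube rule. Below, $K$ and $K'$ depend only on $C$ and $J$.

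\paragraph{First step: a family of laws.}
For $z\in\mathcal Q$, consider the following $N$ pairs of examples $(\xi_s^+(z),\xi_s^-(z))$, $s\in[N]$, which we call \emph{switches}:
\begin{gather*}
\big((z,1),(z,k)\big)\quad(2\le k\le C),\qquad\big((z,k),(z,2)\big)\quad(3\le k\le C),\\
\big((z,1),(o_1,1)\big),\qquad\big((o_2,2),(z,2)\big).
\end{gather*}
Each subproblem discards $1$ or $2$, or merges one of them with another category. Hence each subproblem is \emph{blind} to some switch $s$: its views of $\xi^+_s(z)$ and $\xi^-_s(z)$ coincide for all $z$.

Let $\iota_s=1/2$ for the switch $((z,1),(z,2))$ and $\iota_s=1$ for the others. Given functions $t_s:\mathcal Q\to[-\frac16,\frac16]$, define a law $P_t$ as follows. Draw $z\in\mathcal Q$, $s\in[N]$ and $U\in[-1,1]$ uniformly and independently. Output $\xi_s^+(z)$ if $U\le\iota_st_s(z)$, and $\xi^-_s(z)$ otherwise.

Measure masses in units of $1/(2N|\mathcal Q|)$. Each of $(z,1)$ and $(z,2)$ occurs in $C$ switches and has mass at least $15/6$. For $k\ge3$, $(z,k)$ occurs in two switches and has mass at most $14/6$. Moreover,
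\begin{equation}\label{eq:gap}
\text{mass of }(z,1)-\text{mass of }(z,2)=\sum_{s=1}^Nt_s(z).
\end{equation}

\paragraph{Second step: one random law for each admissible pair.}
Apply Theorem~\ref{thm:cancel} with $d=2J$ and $\mathbf u=(-1,1,\dots,-1,1)$. Write $\lambda_s=(a_{sj},a'_{sj})_{j\le J}$ and $b_{sj}=a_{sj}+a'_{sj}$. Fix $v$ and $\delta$ for each member of $\mathcal A$, and let $A\ge1$ bound all the numbers $|a_{sj}|+|a'_{sj}|$ that occur. These objects do not depend on $m$.

Let $\Omega$ be the box of all arrays $\omega=(R_j,\alpha_{sj},\zeta_{sj})_{j\le J,\,s<N}$ with entries
\[
R_j(z_{<j})\in[1,3],\qquad\alpha_{sj}(z_j)\in[-2A,2A],\qquad\zeta_{sj}(z_{\le j})\in[-4AB,4AB].
\]
We regard these as functions on $\mathcal Q$. For $x\in\mathcal Q$, let $\Omega_x$ be the sub-box on which
\[
R_j(x_{<j})\le2,\qquad|\alpha_{sj}(x_j)|\le A,\qquad|\zeta_{sj}(x_{<j},y)|\le4A(B-1)\quad(y\in[B])
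\]
for all $s$ and $j$. Since $B\ge2$, we have $(1-1/B)^B\ge1/4$, so the relative volume of $\Omega_x$ is at least $8^{-JN}$.

Draw $x$ uniformly from $\mathcal Q$, and then $\omega$ uniformly from $\Omega_x$. Put $\chi_j(z)=\one_{\{z_j\ne x_j\}}$ and $I_j(z)=\one_{\{z_{\le j}=x_{\le j}\}}$, with $I_0=1$. Define a linear map $\Theta$ from $\Q^{2J}$ to functions on $\mathcal Q$ by
\[
\Theta(\lambda_s)=\sum_{j=1}^J\big(b_{sj}R_j+a'_{sj}I_{j-1}\big)\chi_j .
\]
As $I_{j-1}\chi_j=I_{j-1}-I_j$, we have $\Theta(\mathbf u)=1-I_J$. Let $W_s=\sum_j(R_j\alpha_{sj}+\zeta_{sj})$ for $s<N$, and $W_N=-\sum_{s<N}W_s$. These functions serve to hide $x$. With $(\lambda,\varsigma)\in\mathcal A$ we associate
\begin{equation}\label{eq:t}
t_s=\kappa\big(W_s+\Theta(\lambda_s)+\one_{\{s=N\}}\,\varsigma\delta I_J\big),\qquad s\in[N],
\end{equation}
where $\kappa>0$ is fixed below. Then $\sum_st_s=\kappa(\Theta(v)+\varsigma\delta)$.

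\paragraph{Third step: each law reveals little about $x$.}
Fix a member of $\mathcal A$ and write $v=(v_j,v'_j)_{j\le J}$. The set $S=\{j:(v_j,v'_j)\ne0\}$ has at most $N-1$ elements. Put $\theta_j=v'_j/(v_j+v'_j)\in[0,1]$ for $j\in S$, and $\theta_j=0$ otherwise. Define a new array $\tilde\omega$ by
\begin{gather*}
\tilde R_j=R_j+\theta_jI_{j-1},\qquad
\tilde\alpha_{sj}=\alpha_{sj}-b_{sj}(1-\chi_j),\\
\tilde\zeta_{sj}=\zeta_{sj}+I_{j-1}\big(a'_{sj}\chi_j-\theta_j(\tilde\alpha_{sj}+b_{sj})\big).
\end{gather*}
Only the entries constrained in $\Omega_x$ change, by at most $1$, $A$ and $4A$ respectively. Hence $\tilde\omega\in\Omega$. The map $\omega\mapsto\tilde\omega$ is affine, and its linear part is triangular with unit diagonal. So, given $x$, the array $\tilde\omega$ has density at most $8^{JN}$ with respect to the uniform law on $\Omega$. Substitution in \eqref{eq:t} gives
\begin{align}
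t_s&=\kappa\sum_{j=1}^J\big(\tilde R_j(\tilde\alpha_{sj}+b_{sj})+\tilde\zeta_{sj}\big)\qquad(s<N),\label{eq:t1}\\
\sum_{s=1}^Nt_s&=\kappa\Big(\varsigma\delta+\sum_{j\in S}(v_j+v'_j)\tilde R_j\chi_j\Big).\label{eq:t2}
\end{align}
Thus $t$ is a function $t(\tilde\omega,x_S)$ of $\tilde\omega$ and $x_S$ alone.

Formulas \eqref{eq:t1} and \eqref{eq:t2} define $t(\tilde\omega,y)$ for all $\tilde\omega\in\Omega$ and $y\in[B]^S$. Choose $\kappa=1/(KB)$, with $K$ so large that $|t_s|\le1/6$ and $\kappa\delta\le1/6$ for all these arguments and all members of $\mathcal A$. The right-hand side of \eqref{eq:t2} equals $\kappa\varsigma\delta$ on $\{z_S=y\}$ and is at least $\kappa\delta$ elsewhere. By \eqref{eq:gap}, the Bayes classifier of $P_t$ is a subcube rule, and any other decision at a point of $\mathcal Q$ costs at least $\kappa\delta$ units.

Let $e(t,z)$ be the probability that the method, trained under $P_t$, departs from the Bayes decision at $z$. By assumption, $|\mathcal Q|^{-1}\sum_ze(t,z)\le2N\epsilon/(\kappa\delta)$ for each of these $t$. With $\omega'$ uniform on $\Omega$, it follows that
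\begin{equation}\label{eq:error}
\E\,e\big(t(\tilde\omega,x_S),x\big)
\le8^{JN}\,\E_{\omega'}\sum_{y\in[B]^S}\frac1{|\mathcal Q|}\sum_{z\in\mathcal Q}e\big(t(\omega',y),z\big)
\le K'B^N\epsilon .
\end{equation}

\paragraph{Fourth step: one decision must be wrong.}
Run the method once for each member of $\mathcal A$. Use the same $x$, the same $\omega$, the same seed, and the same draws $(z_i,s_i,U_i)_{i\le m}$, these being independent of $(x,\omega)$. With probability at least $1-m/B^J\ge1/2$, no $z_i$ equals $x$.

On this event $I_J(z_i)=0$, so by \eqref{eq:t} the values $t_s(z_i)$ depend on the run only through $\lambda_s$. The input of a learner that is blind to switch $s$ is then determined by $(\lambda_{s'})_{s'\ne s}$. Consequently $H(\lambda)=F_1(x)-F_2(x)$ is a sum of functions each ignoring one argument, and
\[
\sum_{(\lambda,\varsigma)\in\mathcal A}c_{\lambda,\varsigma}\,\varsigma H(\lambda)=0.
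\]
The Bayes decision at $x$ is $1$ when $\varsigma=1$ and $2$ when $\varsigma=-1$. If every run took it, we would have $H\ge0$ in the first case and $H<0$ in the second. The second case occurs in $\mathcal A$, as one sees by taking $\varphi=1$ in Theorem~\ref{thm:cancel}. The sum would then be positive.

So, with probability at least $1/2$, some run errs at $x$. By \eqref{eq:error}, $|\mathcal A|K'B^N\epsilon\ge1/2$. Since $B\le2(2m)^{1/J}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the linear class, $\Rad(\G_k)\le m^{-1/2}$. Hence $r\le2C/(\gamma\sqrt m)$, and Theorem~\ref{thm:upper} gives (a). The upper bound in (b) is Proposition~\ref{prop:parzen}, and (c) is Proposition~\ref{prop:inconsistent}.

For the lower bound in (b), let $J=\lfloor1/(128N\gamma^2)\rfloor$. Then $J\ge N$ and $N/J\le256N^2\gamma^2\le(32C\gamma)^2$. Take orthonormal vectors $e_0$, $(e_{j,y})_{j\le J,\,y\le B}$, $o_1$, $o_2$, and identify $z\in\mathcal Q$ with the unit vector $2^{-1/2}(e_0+J^{-1/2}\sum_je_{j,z_j})$. For the subcube $\{z_S=x_S\}$, put
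\[
w=\frac1{2\sqrt N}\Big(\sum_{j\in S}e_{j,x_j}-\frac{|S|-1/2}{\sqrt J}\,e_0\Big)+\frac{o_2-o_1}2 ,
\]
and for the empty set put $w=(o_2-o_1-e_0)/2$. Then $\|w\|\le1$. The form $\langle w,\cdot\rangle$ is positive exactly where the rule predicts $2$, and its absolute value is at least $(32NJ)^{-1/2}$ at all the descriptions. The weights $w_1=-w$, $w_2=w$ and $w_k=0$ for $k\ge3$ thus realize the rule with margin at least $(128NJ)^{-1/2}\ge\gamma$. So the laws of Theorem~\ref{thm:lower} are well specified.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
For the upper bound, apply Theorem~\ref{thm:upper}(a) with $\gamma=1/2$, taking for $\G_k$ the indicators of the $k$th decision regions of linear classifiers. These regions are intersections of $C-1$ half-spaces, so $\G_k$ has finite VC dimension and $\Rad(\G_k)=O(m^{-1/2})$. The vector $g$ of indicators of a classifier $h$ satisfies $L_{1/2}(g)=L(h)$.

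For the lower bound, let $J=\lfloor(D-3)/2\rfloor$. Represent $z\in\mathcal Q$, up to normalization, by a constant coordinate and the $J$ pairs $(\cos(2\pi z_j/B),\sin(2\pi z_j/B))$. Reserve two more coordinates for $o_1$ and $o_2$. The linear form $\sum_{j\in S}\cos(2\pi(z_j-x_j)/B)$ is maximal exactly on $\{z_S=x_S\}$. Hence subcube rules are linear, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Decomposing the capacity of a multi-category margin classifier, as in \cite{MLG18}, preserves the exponent $1/2$ for kernel machines. Decomposing its training has a much larger effect. With separately trained learners and additive decoding, the exponent stays positive as the margin shrinks exactly when every pair of categories is seen unmerged by one learner. If a pair is missing, neither longer codes nor stronger learners improve the order $\gamma^2$ of the exponent.

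Several quantitative questions remain. We have not shown that the exponents $1/(C^2-C+2)$ and $1/8$ are optimal, and we do not know whether one-versus-one can reach $1/2$. The two exponents in Theorem~\ref{thm:main}(b) differ by a factor of order $C^2$, and the constant in its lower bound is not explicit. Finally, the lower bounds do not cover non-additive decoders, or learners that are trained on one another's outputs.

\appendix
\section{Proof of Theorem~\ref{thm:cancel}}\label{app:cancel}

We show that a failure of the theorem would produce an ordered vector space in which Lemma~\ref{lem:regular} of Appendix~\ref{app:technical} is violated.

Let $G=\{p\in(\Q^d)^N:\sum_sp_s=0\}$. Its group ring $\R[G]$, with monomials $\mathsf X^p$, is an integral domain. Let $V=\R[G]^N$. For $\lambda\in(\Q^d)^N$, let $\lambda^{(s)}$ be the unique element of $G$ that agrees with $\lambda$ outside position $s$, and put
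\[
[\lambda]=\big(\mathsf X^{\lambda^{(1)}},\dots,\mathsf X^{\lambda^{(N)}}\big)\in V.
\]
A function that ignores its $s$th argument satisfies $\varphi(\lambda)=\varphi(\lambda^{(s)})$. It therefore suffices to find a nonempty positive combination of the vectors $\varsigma[\lambda]$, with $(\lambda,\varsigma)$ admissible, that equals zero. Suppose that there is none.

Let $\mathcal P$ be the set of nonzero elements of $\R[G]$ with nonnegative coefficients. Call a subset of $V$ a \emph{cone} if it is closed under addition and under multiplication by $\mathcal P$. Since $\mathsf X^p[\lambda]=[\lambda+p]$, the nonempty positive combinations above form a cone that avoids $0$. By Zorn's lemma, it lies in a maximal cone $V_+$ that avoids $0$.

If $\psi\notin V_+$, then by maximality the cone $V_+\cup\mathcal P\psi\cup(V_++\mathcal P\psi)$ contains $0$. Hence $-f\psi\in V_+\cup\{0\}$ for some $f\in\mathcal P$. If also $-\psi\notin V_+$, then likewise $f'\psi\in V_+\cup\{0\}$ for some $f'\in\mathcal P$. Both $ff'\psi$ and its opposite then lie in $V_+\cup\{0\}$. This forces $ff'\psi=0$, and so $\psi=0$. Thus $V_+$ is the set of positive elements of a total order on the real vector space $V$, and multiplication by each $\mathsf X^p$ is increasing.

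For $\sigma\in\Q^d$, put $q(\sigma)=[(0,\dots,0,\sigma)]$, and let $M_s^\sigma$ be multiplication by the $s$th component of $q(\sigma)$. The map $\sigma\mapsto M_s^\sigma$ is a homomorphism, and the $s$th component of $q(\sigma+h)-M_s^hq(\sigma)$ vanishes. So $q$ is a nonzero solution of the recurrence \eqref{eq:rec} below.

By Lemma~\ref{lem:regular}, there are a set $S$ with $|S|\le N-1$ and a point $v\in\Q^S$, with positive coordinates on $S$, near which $q$ has constant sign. But for small rational $\delta>0$, the pair $((0,\dots,0,v+\varsigma\delta\mathbf u),\varsigma)$ is admissible for both values of $\varsigma$. Hence $q(v+\delta\mathbf u)>0>q(v-\delta\mathbf u)$, a contradiction. \qed

\section{Technical Results}\label{app:technical}

Let $V$ be a totally ordered real vector space. A subspace is \emph{convex} if, whenever it contains $\phi$, it contains every $\phi'$ with $|\phi'|\le|\phi|$. The quotient by a convex subspace is again totally ordered, and an element outside the subspace keeps its sign in the quotient.

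For $s\in[N]$, let $\sigma\mapsto M_s^\sigma$ be a homomorphism from $\Q^d$ into one commutative group of increasing linear bijections of $V$. Write $T^hq(\sigma)=q(\sigma+h)$. We study functions $q:\Q^d\to V$ such that
\begin{equation}\label{eq:rec}
\prod_{s=1}^N\big(T^{h_s}-M_s^{h_s}\big)q=0\qquad\text{for all }h_1,\dots,h_N\in\Q^d.
\end{equation}
This recurrence passes to quotients by invariant convex subspaces. It is also preserved, along with all signs, when $q(\sigma)$ is replaced by $M_{s_0}^{-\sigma}q(\sigma)$ and each $M_s^\sigma$ by $M_s^\sigma M_{s_0}^{-\sigma}$. We call this \emph{normalizing at $s_0$}. Let $\Delta=\{\sigma\in\mathbb N^d:\sum_j\sigma_j\le N-1\}$, where $0\in\mathbb N$.

\begin{lemma}\label{lem:unique}
(a) A sequence $(q(\sigma+ih))_{i\in\mathbb Z}$ annihilated by $\prod_s(T^h-M_s^h)$ is identically zero or has a constant nonzero sign for all large $i$.

(b) A solution of \eqref{eq:rec} that vanishes on $\Delta$ vanishes on $\Q^d$.
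\end{lemma}

\begin{proof}
(a) We use induction on $N$, the case $N=0$ being trivial. After normalizing at $N$, the sequence of successive differences is annihilated by the other $N-1$ factors. So the original sequence is constant or eventually strictly monotone.

(b) Taking basis vectors for the $h_s$, the recurrence expresses each value on $\mathbb N^d\setminus\Delta$ through values on $\mathbb N^d$ with a smaller sum of coordinates. Hence $q$ vanishes on $\mathbb N^d$. Apply (a) along the first axis with steps $1/k$, for every integer $k\ge1$. This shows that $q$ vanishes on $\Q\times\mathbb N^{d-1}$. Repeat for the other axes.
\end{proof}

Call a point \emph{regular} for $q$ if $q$ has a constant nonzero sign on a neighborhood of that point in $\Q^d$.

\begin{lemma}\label{lem:regular}
Let $q\ne0$ satisfy \eqref{eq:rec}. There is $S\subseteq[d]$ with $|S|\le N-1$ such that, for every $S'\supseteq S$, the regular points lying in $\Q^{S'}$ are dense in $\Q^{S'}$.
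\end{lemma}

\begin{proof}
We use induction on $N$. Normalize at $N$, so that $M_N$ is the identity. By Lemma~\ref{lem:unique}, $\psi=\max_\Delta|q|$ is positive. For $p\in(\Q^d)^N$ write $M^p=\prod_sM_s^{p_s}$.

\paragraph{First case: every $M^p\psi$ is at most a real multiple of $\psi$.}
This includes the case $N=1$. The convex subspaces
\[
V_1=\{\phi:|\phi|\le y\psi\text{ for some real }y>0\},\qquad V_0=\{\phi:|\phi|\le y\psi\text{ for all real }y>0\}
\]
are invariant. Lemma~\ref{lem:unique}(b), applied in $V/V_1$, shows that $q$ takes its values in $V_1$. The space $V_1/V_0$ is Archimedean and nonzero, so it is isomorphic to $\R$. On it, $M_s^\sigma$ acts as multiplication by $e^{\langle a_s,\sigma\rangle}$ for some $a_s\in\R^d$. Let $\bar q:\Q^d\to\R$ be the image of $q$.

Let $E_j$ be the $N$-dimensional space of exponential polynomials in one variable annihilated by $\prod_s(\frac d{dy}-a_{sj})$. Its elements are annihilated by $\prod_s(T^h-e^{a_{sj}h})$ for every step $h$, and they interpolate arbitrary values on $\{0,\dots,N-1\}$. So some $\hat q\in E_1\otimes\dots\otimes E_d$ agrees with $\bar q$ on $\{0,\dots,N-1\}^d$. The difference $\hat q-\bar q$ satisfies the recurrences along each axis. It therefore vanishes on $\mathbb N^d$, and then on $\Q^d$ as in the proof of Lemma~\ref{lem:unique}(b).

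Thus $\bar q$ extends to a real analytic function. It is nonzero at some point of $\Delta$, whose support $S$ has at most $N-1$ elements. For $S'\supseteq S$, analyticity makes $\bar q$ nonzero on a dense subset of $\Q^{S'}$. By continuity, these points are regular for $q$.

\paragraph{Second case: some $M^p\psi$ exceeds every real multiple of $\psi$.}
We split $q$ into solutions of shorter recurrences and show that one of them dominates locally.

\emph{A valuation.} For positive elements, write $\phi\ll\phi'$ if $y\phi<\phi'$ for all real $y$. Order the elements $p$ by comparing the $M^p\psi$ under $\ll$, and identify those that are incomparable. The result is a nonzero totally ordered abelian group of finite rank. By H\"older's theorem, its quotient by its largest proper convex subgroup embeds in $\R$ as an ordered group. We obtain a nonzero $\Q$-linear map $\ell:(\Q^d)^N\to\R$ such that $\ell(p)<\ell(p')$ implies $M^p\psi\ll M^{p'}\psi$. Define
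\[
\nu(\phi)=\inf\{\ell(p):|\phi|\le M^p\psi\}\in[-\infty,+\infty].
\]
The range of $\ell$ is dense. Hence $\nu$ is nondecreasing in $|\phi|$, is invariant under nonzero real scalars, and satisfies
\[
\nu(\psi)=0,\qquad\nu(M^p\phi)=\ell(p)+\nu(\phi),\qquad\nu(\phi+\phi')\le\max(\nu(\phi),\nu(\phi')).
\]
If $\nu(\phi')<\nu(\phi)$, then $\phi+\phi'$ has the sign and the valuation of $\phi$. The nonempty sublevel sets of $\nu$ are convex subspaces. Lemma~\ref{lem:unique}(b), applied modulo $\{\nu<+\infty\}$, gives $\nu(q)<+\infty$ everywhere.

\emph{Splitting $q$.} Write $\ell(p)=\sum_s\ell_s(p_s)$. Partition $[N]$ into classes $N_1,\dots,N_k$ according to the linear form $\ell_s$, and let $\ell^{(i)}$ be the form common to $N_i$. Since $\ell_N=0$ and $\ell\ne0$, we have $k\ge2$. Choose $h\in\Q^d$ at which the $\ell^{(i)}$ take distinct values, and put
\[
Q_i=\prod_{s\notin N_i}(T^h-M_s^h).
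\]
Regard $T^h$ and the $M_s^h$ as commuting indeterminates, and invert the differences $M_s^h-M_{s'}^h$ between distinct classes. The polynomials $\prod_{s\in N_i}(T^h-M_s^h)$ then become pairwise comaximal, so the $Q_i$ generate the unit ideal. Clearing denominators yields
\[
\varrho=\sum_{i=1}^kA_iQ_i,
\]
where the $A_i$ are polynomials and $\varrho$ is a product of factors $M_s^h-M_{s'}^h$ with $\ell_s(h)>\ell_{s'}(h)$.

Each such factor preserves the sign of an element of finite valuation and keeps that valuation finite. It also preserves $\{\nu=-\infty\}$. Hence $q$ has the sign of $\varrho q$ wherever $\nu(\varrho q)$ is finite. Moreover $\varrho q=\sum_iq_i$, where $q_i=A_iQ_iq$ satisfies \eqref{eq:rec} with only the factors $s\in N_i$.

\emph{The dominant term.} Let $\tilde q_i$ be $q_i$ normalized at an element of $N_i$. The operators in its recurrence preserve $\nu$. Put $c_i=\max_\Delta\nu(\tilde q_i)<+\infty$. Lemma~\ref{lem:unique}(b), applied modulo $\{\nu\le c_i\}$, gives
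\begin{equation}\label{eq:val}
\nu(q_i(\sigma))\le c_i+\ell^{(i)}(\sigma)\qquad(\sigma\in\Q^d).
\end{equation}
Since $\nu(q)=0$ somewhere, at least one $c_i$ is finite. For each such $i$, the image of $\tilde q_i$ modulo $\{\nu<c_i\}$ is nonzero. The induction hypothesis applies to this image and provides a set $S_i$ with $|S_i|\le|N_i|-1$. The $k$ distinct forms $\ell^{(i)}$ remain distinct on $\Q^{S_0}$ for some $S_0$ with $|S_0|\le k-1$. Let $S$ be the union of $S_0$ and the $S_i$. Then $|S|\le N-1$.

Let $S'\supseteq S$ and let $U$ be a nonempty open subset of $\Q^{S'}$. For some $i$ with finite $c_i$, $U$ meets the open set $O\subseteq\Q^d$ on which $c_i+\ell^{(i)}$ strictly exceeds all the other right-hand sides of \eqref{eq:val}. By induction, $U\cap O$ contains a point near which $\tilde q_i$ has a constant nonzero sign modulo $\{\nu<c_i\}$. Near this point, $q_i$ has constant sign and attains equality in \eqref{eq:val}, while the other terms have smaller valuation. So $\varrho q$ has finite valuation and constant sign there, and the point is regular for $q$.
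\end{proof}

The last two results concern the linear class. The first is a Parzen window estimate. Its use of the stability of margin classifiers under random perturbation is in the spirit of \cite{AV06}.

\begin{proposition}\label{prop:parzen}
If $\D$ is spanning and $\gamma\le1$, then $\mathcal E_m(\D)\le3Cm^{-\gamma^2/20}$ for all large $m$.
\end{proposition}

\begin{proof}
Let the seed be an isonormal Gaussian process $W$ on the Hilbert space, and let $\beta^2=0.9\ln m$. Replace the test point $x$ by the process $\tilde x=W+\beta\langle x,\cdot\rangle$. By the Cameron--Martin formula, $\tilde x$ has density
\[
p_x(W)=\exp\big(\beta W(x)-\beta^2\|x\|^2/2\big)
\]
with respect to the law of $W$, and $\E\,p_x(W)^2\le e^{\beta^2}$.

Put $\mu_k=\E[\one_{\{Y=k\}}p_X]$ and $\hat\mu_k=\frac1m\sum_i\one_{\{Y_i=k\}}p_{X_i}$. Use the scores $F_k(x)=(\hat\mu_k-\hat\mu_1)(\tilde x)$. Because $\D$ is spanning, these are sums of terms each computed by one learner. The risk of this plug-in rule exceeds that of the best rule based on $\tilde X$ by at most
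\[
\sum_k\E\,|\hat\mu_k(W)-\mu_k(W)|\le\sum_k\sqrt{P(Y=k)\,e^{\beta^2}/m}\le\sqrt C\,m^{-1/20}.
\]

It remains to exhibit a good rule based on $\tilde X$. Let $g_k=\langle w_k,\cdot\rangle$. The noisy scores $\tilde X(w_k)/\beta$ differ from the $g_k(X)$ by at most $Z=\max_k|W(w_k)|/\beta$, and $\mathbb P(Z>y)\le2Ce^{-\beta^2y^2/2}$. Choose uniformly among the categories whose noisy score is within $\tau=\gamma/(2C)$ of the largest. For large $m$, $Z\le\tau/2$ with probability at least $1/2$.

Condition on $(X,Y)$ and let $f=f_g(X,Y)>0$. The category $Y$ is a candidate if $Z\le\tau/2$, and it is the only one if $2f-2Z>\tau$. So the rule is correct with probability at least $1/(2C)$ if $f\le\tau$, at least $1/2$ if $\tau<f\le\gamma/2$, and at least $\mathbb P(Z\le\gamma/3)\ge1-2Cm^{-\gamma^2/20}$ if $f>\gamma/2$. In all cases this is at least $\pi^g_Y(X)-2Cm^{-\gamma^2/20}$. Its risk is thus at most $L_\gamma(g)+2Cm^{-\gamma^2/20}$.
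\end{proof}

\begin{proposition}\label{prop:inconsistent}
If $\D$ is not spanning and $\gamma\le1/2$, then $\mathcal E^*_m(\D)\ge c(\D)>0$ for all $m$.
\end{proposition}

\begin{proof}
After renaming the categories, there is $\beta\in\mathbb Z^C$ orthogonal to the indicators of all groups, with $\beta_1>\beta_2$. Fix a unit vector $o$ and integers $n_k\ge|\beta_k|$, with $n_1=n_2$ much larger than the others and than the $|\beta_k|$. For $\varsigma=\pm1$, form a list with $n_k+\varsigma\beta_k$ copies of $(o,k)$ and $n_k-\varsigma\beta_k$ copies of $(-o,k)$, for each $k$. Both lists have length $K=2\sum_kn_k$. The uniform law $P_\varsigma$ on each list is well specified. The Bayes decision at $o$ is $1$ for $\varsigma=1$ and $2$ for $\varsigma=-1$, and any other decision there costs at least $1/K$.

Draw $m$ independent uniform positions in $[K]$. Reading these positions in each of the $K!$ orderings of each list gives $2K!$ coupled samples, each distributed according to the corresponding $P_\varsigma^m$. Run the method on all of them with one seed. For any subproblem, the two lists have the same multiset of views. Hence the sum of $F_1(o)-F_2(o)$ over the orderings is the same for both lists, and at least one run errs at $o$. The expected excess risk is therefore at least $1/(2K\cdot K!)$ under one of the two laws.
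\end{proof}

\end{document}
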